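\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\E{{\rm E}}
\def\rd{{\rm d}}
\def\eps{\epsilon}

\begin{document}
\begin{center}
{\bf \Large A Sharp Threshold for One-Sided Tests\\[2mm] with an Experimental Distribution Function}\\[1cm]

\begin{minipage}[t]{11.5cm}
{\footnotesize
We test $n$ independent observations against a continuous distribution that is known only through $kn$ independent reference observations. At a fixed level and as $n\to\infty$, the power of every one-sided (monotone) test that knows the distribution can be recovered, uniformly over all alternatives, if and only if $k/(\ln n)^{1/4}\to\infty$. The obstruction comes from the tails. The example that shows it is a maximum of sums of Meissner's tail sensitive statistics.
}
\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\noindent
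A test of fit compares observations $x_1,\dots,x_n$ with a theoretical cumulative distribution function (CDF) $F$. Often $F$ is known only through $k$ reference samples of size $n$. For the Kolmogorov test \cite{K} the price is classical: in the Smirnov test \cite{S} the sample size $n$ is replaced by $nk/(k+1)$. Meissner \cite{M} introduced the tail sensitive statistic
\begin{equation}
A_{a,n}=\frac an\sum_{i=1}^n h_a(u_i),\qquad h_a(u)=-\ln\left(1-(1-u)^a\right),\qquad u_i=1-F(x_i),
\label{A}
\end{equation}
and suggested using the averaged experimental CDF when $F$ is not available. He noted that its dispersion at a point is $\sqrt{F(1-F)/(kn)}$. One might therefore expect any $k\to\infty$ to be enough.

We determine how far this suggestion can be taken. For one statistic (\ref{A}) with $1\le a=O(n)$ the expectation is correct. For combinations of such statistics it is wrong, however the reference data are used: if $k\ll(\ln n)^{1/4}$, all the power can be lost. The bound is sharp, since $k\gg(\ln n)^{1/4}$ is enough for every one-sided test and every alternative.

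The closest earlier work known to us concerns particular procedures. Bates et al.\ \cite{Bates} corrected Fisher's combination test for an experimental CDF, and restored the validity of other procedures by a confidence band. Mary and Roquain \cite{MR} showed that the transition for imitating the Benjamini--Hochberg procedure occurs at a reference sample of order $n$. H\'ajek \cite{H} proved that ranks attain the best Bahadur slope in the two-sample problem, which is a statement about fixed alternatives. We know of no earlier threshold for the whole class of one-sided tests.

We borrow several ideas. Replacing ranks by auxiliary random numbers is due to Bell and Doksum \cite{BD}. The lower bound combines a sparse prior, as in \cite{Bar}, with the random coding argument of \cite{Wy,HV}. The scale $\sqrt{\ln n}$ that enters both bounds is the squared testing radius of the Gaussian monotone cone \cite{WWG}.

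\section{The result}
Let $F$ be continuous and let the $x_i$ be independent with an arbitrary common law $P$. Under the null hypothesis $P=F$ the $u_i$ are uniform on $[0,1]$. A test is a measurable function with values in $[0,1]$, the probability of rejection. We fix a level $\delta\in(0,1)$.

A {\it one-sided test} is a symmetric test $\phi(u_1,\dots,u_n)$ that is nonincreasing in each argument and has $\int\phi\le\delta$. Examples are the one-sided Kolmogorov test, Fisher's test and the tests based on (\ref{A}). We say that $\phi$ has {\it depth} $J$ if it does not change when every $u_i$ is clipped to $[2^{-J},1-2^{-J}]$. The depth measures how far into the tails the test looks, and $J=\infty$ means no restriction.

An {\it experimental test} $\psi$ uses the $x_i$ and $m=kn$ further independent observations from $F$, but not $F$ itself. It must satisfy $\E\psi\le\delta$ whenever $P=F$, for every continuous $F$. We define the loss of power by
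\begin{equation}
\Delta(\phi)=\inf_\psi\,\sup_{F,P}\,(\E\phi-\E\psi),\qquad \Delta_J(n,k)=\sup_\phi\Delta(\phi),
\label{loss}
\end{equation}
where $\phi$ runs over the one-sided tests of depth $J$. The test $\psi\equiv\delta$ ignores the data and gives $\Delta_J\le1-\delta$.

\medskip\noindent
{\bf Theorem 1.} {\it Let $n\to\infty$, and let the integers $k\ge1$ and $J\le\infty$ depend on $n$ so that $N:=\min(J,\ln n)\to\infty$.
\begin{enumerate}
\item[(i)] If $k/N^{1/4}\to\infty$, then $\Delta_J(n,k)\to0$.
\item[(ii)] If $k/N^{1/4}$ is bounded, then $\liminf\Delta_J(n,k)>0$.
\item[(iii)] If $k/N^{1/4}\to0$, then $\Delta_J(n,k)\to1-\delta$.
\end{enumerate}
Parts (ii) and (iii) remain true if (\ref{loss}) is restricted to alternatives with $\rd P/\rd F$ nondecreasing and uniformly $1+O(n^{-3/8})$.}

\medskip\noindent
{\bf Theorem 2.} {\it Let $\phi$ reject when $A_{a,n}$ exceeds its upper $\delta$-quantile under the null hypothesis. If $n\to\infty$, $1\le a=O(n)$ and $k\to\infty$, then $\Delta(\phi)\to0$.}

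\medskip
The exponent can be understood informally as follows. The tails contain about $N$ nearly independent scales, and a signal spread over them can hide from a chi-square test until its amplitude reaches $N^{1/4}$ standard deviations. Not knowing $F$ removes a fraction of order $1/k$ of this amplitude. A test that searches through sufficiently many candidate signals notices the change unless $N^{1/4}/k$ is small.

Below we write $L=\ln n$ and $\rho=k/(k+1)$, and $\Phi$ is the standard normal CDF. The letter $C$ denotes absolute constants that may change from line to line, and $n$ is assumed large.

\section{The lower bound}
We prove parts (ii) and (iii) of Theorem 1.

\paragraph{The signals.}
For $a\ge1$ the function $h_a$ is decreasing, and $|uh_a'(u)|\le1$ because $1-(1-u)^a\ge au(1-u)^{a-1}$. By the cumulant formula of \cite{M} its variance on $[0,1]$ is
$$
v_a=\sum_{l\ge1}\left(l^{-2}-(l+1/a)^{-2}\right)\asymp1/a .
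$$
Also $h_a(u)\le-\ln(1-e^{-au})\le C(au)^{-1/4}$. For $a\le a'$ we use the second bound for $h_a$ and the first for $h_{a'}$, and get
$$
0\le{\rm Cov}(h_a,h_{a'})\le\int h_ah_{a'}\le Ca^{-1/4}a'^{-3/4}.
$$
Let $\tilde h_a$ be $h_a$ with its argument clipped to $[u_*,1-u_*]$, where $u_*=\max(2^{-J},n^{-2})\le2^{-N}$. The bound on $h_a'$ gives $\int(\tilde h_a-h_a)^2\le Cu_*$. For $a=2^j$ with $0\le j\le N/4$ put $e_j=(\tilde h_a-\int\tilde h_a)/\sqrt{v_a}$. Then $n^{-1/2}\sum_ie_j(u_i)$ is the standardized statistic (\ref{A}), computed from the clipped values, and
\begin{equation}
\int e_j^2=1+O(2^{-3N/8}),\qquad\left|\int e_je_{j'}\right|\le C2^{-|j-j'|/4}.
\label{corr}
\end{equation}

Fix $c\in(0,1]$ and put $S=\lfloor c\sqrt N\rfloor$ and $r=\lfloor N/(8S)\rfloor$. For $l=1,\dots,S$ choose $j_l$ independently and uniformly among the $r$ integers of $[(2l-2)r,(2l-1)r)$. Let
$$
g=e_{j_1}+\dots+e_{j_S}.
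$$
Every such $g$ is nonincreasing and has mean zero. By (\ref{corr}), and since $0\le\tilde h_a\le2L$ and $2^{N/8}\le n^{1/10}$,
\begin{equation}
\int g^2=S+o(1),\qquad|g(u)|\le n^{1/8},\qquad|ug'(u)|\le n^{1/8}.
\label{g}
\end{equation}
Let $\hat g$ be an independent copy of $g$ and let $\Gamma=\int g\hat g$. By (\ref{corr}),
$$
|\Gamma|\le C\sum_l2^{-|j_l-\hat\jmath_l|/4}+o(1).
$$
The summands are independent and bounded, and have mean $O(1/r)$. Hence
\begin{equation}
\E e^{2|\Gamma|}\le(1+C/r)^S(1+o(1))\le1+Cc^2+o(1).
\label{overlap}
\end{equation}

We associate with $g$ a pair $(F,P)$ on $[0,1]$. In the variable $v=1-x$, the tested observations have density $1+\rho g/\sqrt n$ and the reference observations have density $f=1-(1-\rho)g/\sqrt n$. Then $\rd P/\rd F$ has the properties stated in Theorem 1, and $u=\Theta(v):=\int_0^vf$. We write $\E_g$ for expectation under this pair, and $\E_0$ for expectation when both samples are uniform. Finally we put
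$$
K=\left\lceil e^{(1+\rho)S/4}\right\rceil,\qquad\gamma=e^{-S^{1/4}},\qquad z=\frac{(1-\rho)\sqrt S}4=\frac{\sqrt S}{4(k+1)}.
$$

\paragraph{The test that knows $F$.}
Given any $K$ signals $g_1,\dots,g_K$, let $\phi_0$ be the indicator of
\begin{equation}
\max_{\nu\le K}\frac1{\sqrt n}\sum_{i=1}^ng_\nu(u_i)\ge\frac S2+\ln\frac K\gamma .
\label{example}
\end{equation}
It is symmetric, nonincreasing and of depth $J$. Under the null hypothesis the exponential of each normalized sum has mean $e^{S/2+o(1)}$, by (\ref{g}). Markov's inequality then shows that $\phi_0$ has size at most $2\gamma$.

Now let $g=g_\nu$. By (\ref{g}) we have $|\ln(\Theta(v)/v)|\le2n^{-3/8}$, and so $|g\circ\Theta-g|\le2n^{-1/4}$. Under $\E_g$ the $\nu$th normalized sum therefore has mean
$$
\sqrt n\int(g\circ\Theta)\left(f+\frac g{\sqrt n}\right)=\int(g\circ\Theta)\,g=S+o(1)
$$
and variance $S+o(1)$. Its terms are uniformly $o(1)$, and the threshold in (\ref{example}) is $S-z\sqrt S+o(\sqrt S)$. The central limit theorem gives $\E_g\phi_0=\Phi(z)+o(1)$. Put $\phi=\delta'+(1-\delta')\phi_0$ with $\delta'=\delta-2\gamma$. This is a one-sided test of depth $J$, and
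\begin{equation}
\E_{g_\nu}\phi\ge\delta+(1-\delta)\Phi(z)-o(1)\qquad\mbox{for all }\nu.
\label{known}
\end{equation}

\paragraph{Tests that do not know $F$.}
Let $\Lambda_g$ be the joint density of all $n+m$ observations under $\E_g$. Since $\rho^2+k(1-\rho)^2=\rho$,
$$
\E_0\Lambda_g\Lambda_{\hat g}=\left(1+\frac{\rho^2\Gamma}n\right)^n\left(1+\frac{(1-\rho)^2\Gamma}n\right)^m\le e^{|\Gamma|}.
$$
The observations are independent under the density $\Lambda_g$, and also under the density proportional to $\Lambda_g\Lambda_{\hat g}$. We expand the logarithms to second order. By (\ref{g}) the remainders contribute $O(Sn^{-3/8})$ to the following moments.
\begin{itemize}
\item Under the first law $\ln\Lambda_g$ has mean $\rho S/2+o(1)$ and variance $\rho S+o(1)$.
\item Under the second law $\ln\Lambda_g$ and $\ln\Lambda_{\hat g}$ have means $\rho S/2+\rho\Gamma+o(1)$, variances $\rho S+o(1)$ and covariance $\rho\Gamma+o(1)$.
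\end{itemize}
In both cases the summands are uniformly $o(1)$. Put $\tilde\Lambda_g=\Lambda_g{\bf1}\{\Lambda_g\le\gamma K\}$ and $p=\Phi(z/\sqrt\rho)\ge\Phi(z)$. The central limit theorem in one and in two dimensions gives, uniformly in the signals,
$$
\E_0\tilde\Lambda_g=p+o(1),\qquad\E_0\tilde\Lambda_g\tilde\Lambda_{\hat g}\le e^{|\Gamma|}(p^2+o(1))\quad\mbox{if }|\Gamma|\le S^{1/4}.
$$
If $|\Gamma|>S^{1/4}$, the last expectation is at most $\gamma e^{2|\Gamma|}$. By (\ref{overlap}) its average over $g$ and $\hat g$ is thus at most $p^2+Cc^2+o(1)$. Moreover $\E_0\tilde\Lambda_g^2\le\gamma K$.

Draw $g_1,\dots,g_K$ independently and put $\bar\Lambda=K^{-1}\sum_\nu\tilde\Lambda_{g_\nu}$. The estimates above show that
$$
\E_0(\bar\Lambda-p)^2\le Cc^2+o(1)
$$
on average over the draw. We fix a draw for which this holds. Every experimental test has $\E_0\psi\le\delta$, so
$$
\max_\nu\E_{g_\nu}(1-\psi)\ge\E_0\left[(1-\psi)\bar\Lambda\right]\ge(1-\delta)\Phi(z)-Cc-o(1).
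$$
Together with (\ref{known}) this gives, for every fixed $c\in(0,1]$,
\begin{equation}
\Delta_J(n,k)\ge(1-\delta)\left[2\Phi\left(\frac{\sqrt c\,N^{1/4}}{4(k+1)}\right)-1\right]-Cc-o(1).
\end{equation}
If $k/N^{1/4}\to0$, the bracket tends to 1, and letting $c\to0$ proves (iii). If $k/N^{1/4}$ is bounded, the bracket is at least a positive constant times $\sqrt c$. The first term then exceeds $Cc$ for small $c$, which proves (ii).

\section{The proposal}
In this section and the next we assume $k/N^{1/4}\to\infty$ and prove part (i). We put
$$
\bar t=\min(t,1-t),\qquad s(t)=\sqrt{\bar t/n}+1/n,\qquad\lambda=L^2/n .
$$
We need two facts about uniform samples. Call a sample with empirical measure $\mu$ {\it regular} if
$$
\big|\mu(I)-|I|\big|\le\sqrt{\lambda|I|}+\lambda\qquad\mbox{for every interval }I\subset[0,1].
$$

\medskip\noindent
{\bf Lemma 1.} {\it A uniform sample of size $M\ge n$ is regular with probability $1-o(1)$, uniformly in $M$. For $y>0$ it satisfies $|\mu[0,t]-t|\le ys(t)$ for all $t$, except with probability $CL\exp(-M\min(y,y^2)/(Cn))$.}

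\medskip\noindent
{\it Proof.} Take an interval with endpoints in $n^{-1}\mathbb Z$. By Bernstein's inequality, half of the allowed deviation is exceeded with probability at most $2e^{-L^2/C}$. There are $O(n^2)$ such intervals, and every interval lies between two of them whose lengths are within $2/n$ of its own. This proves the first claim.

The process $(\mu[0,t]-t)/(1-t)$ is a martingale. The maximal form of Bernstein's inequality therefore gives, for $b\le1/2$,
$$
\Pr\Big(\sup_{t\le b}|\mu[0,t]-t|>x\Big)\le2\exp\left(-M\min(x^2/b,x)/C\right).
$$
Take $x=ys(b)/2$, sum over $b=2^{-j}$ with $1\le j\le\lceil\log_2n\rceil$, and use the symmetry $t\to1-t$. \hfill$\square$

\medskip
The points $2^{-j}$ and $1-2^{-j}$, $1\le j\le\lceil\log_2n\rceil$, cut $[0,1]$ into intervals that we call {\it blocks}. Neighbouring blocks have comparable lengths. Every block $B$ has $n|B|\ge1/2$, and $s\asymp\sqrt{|B|/n}$ on $B$. The second fact is that small shifts of a sample cannot be detected.

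\medskip\noindent
{\bf Lemma 2.} {\it Let $c_B\ge0$, with $\omega^2=\sum_Bc_B^2$ sufficiently small. There is a function $d$ with $c_Bs\le d\le C\omega s$ on every block $B$, such that each of the maps $t\mapsto t\pm d(t)$ changes the law of a uniform sample of size $n$ by at most $C\sqrt\omega$ in total variation.}

\medskip\noindent
{\it Proof.} At an endpoint of a block let $d$ be the largest value of $c_B\max_Bs$ over the blocks containing that point, and interpolate linearly. The two bounds on $d$ follow. On $B$ we have $|d'|\le Cc_B^*/\sqrt{n|B|}$, where $c_B^*$ is the largest coefficient of $B$ and its neighbours. Hence
$$
|d'|\le C\omega,\qquad n\int d'^2\le C\omega^2,\qquad d(0),d(1)\le C\omega/n .
$$
The map $\tau(t)=t\pm d(t)$ is increasing and sends only a set of length $O(\omega/n)$ outside $[0,1]$. We have $\sqrt{1+x}\ge1+x/2-x^2$ for $|x|\le1/2$. So the Hellinger affinity between the uniform law and its image is
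$$
\int_{\tau^{-1}[0,1]}\sqrt{\tau'}\ge1-C\omega/n .
$$
For $n$ points the affinity is at least $1-C\omega$, which gives the claim. \hfill$\square$

\paragraph{The surrogate sample.}
Order the observations so that $u_1\le\dots\le u_n$. Let $R$ be the empirical CDF of the reference sample after the transformation $1-F$. Almost surely $R(u_i)$ is the fraction of reference observations above $x_i$, so it can be computed without knowing $F$. Following \cite{BD}, we generate an auxiliary uniform sample of size $n+m$, with empirical CDF $Q$. Let $V_i$ be its point of rank $i+mR(u_i)$, so that
\begin{equation}
Q(V_i)=(1-\rho)\frac in+\rho R(u_i).
\label{V}
\end{equation}
Under the null hypothesis these ranks form a uniformly random subset, and $V$ is exactly an ordered uniform sample.

\paragraph{The quadratic statistic.}
Put
$$
J_0=\lfloor\log_2(n/L^{22})\rfloor,\qquad J_*=\min(J+2,J_0),\qquad t_0=2^{-J_*},\qquad\eps=L^{-1/10}.
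$$
Call a block {\it inner} if it lies in $\{\bar t\ge t_0\}$ and {\it outer} if it lies in $\{\bar t\le2t_0\}$. Two blocks are both. There are $O(N)$ inner blocks. We speak of the {\it shallow case} if $J+2\le J_0$ and of the {\it deep case} otherwise. In the deep case $N=L$, $k\ge L^{1/4}$, and there are $O(\ln L)$ outer blocks.

Let $\ell=\lceil3\log_2L\rceil$. We use the following dyadic intervals $I$ and weights $w_I$:
\begin{itemize}
\item the intervals $[0,2^{-j}]$ and $[1-2^{-j},1]$ for $0\le j<J_*$, with weight 1;
\item for every inner block and every $0\le l<\ell$, its $2^l$ equal parts, with weight $2^{-3l/4}$.
\end{itemize}
For a function $f$ on $\{\bar t\ge t_0\}$, extended by $f(0)=f(1)=0$, and for $I=[t,t']$, define
$$
\theta_I(f)=\sqrt{\frac n{|I|}}\left(2f\Big(\frac{t+t'}2\Big)-f(t)-f(t')\right),\qquad\|f\|^2=\sum_Iw_I\theta_I(f)^2 .
$$
With $X(t)=V_{\lceil nt\rceil}-t$ we put $T=\|X\|^2-\sum_Iw_I$. We also put $\kappa=kN^{1/4}$, so that $\sqrt N\ll\kappa\ll k^2$.

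\paragraph{The test.}
In the deep case let $d_0$ be given by Lemma 2, with $c_B=4\eps$ on the outer blocks and $c_B=0$ elsewhere. Here $\omega^2=O(\eps^2\ln L)\to0$. In the shallow case let $d_0=0$. Put $\tau_0(t)=\max(t-d_0(t),0)$. We make three checks:
\begin{enumerate}
\item[(a)] the sample $V$ is regular;
\item[(b)] $T\le\kappa$;
\item[(c)] in the deep case, $|V_i-i/n|\le L^{1/10}s(V_i)$ for all $i$.
\end{enumerate}
Given a one-sided test $\phi$ of depth $J$, the test $\psi_0$ rejects if one of the checks fails. Otherwise it rejects with probability $\phi(\tau_0(V_1),\dots,\tau_0(V_n))$.

\section{Properties of the test}
We show that $\psi_0$ has size at most $\delta+o(1)$ and power at least $\E\phi-o(1)$, uniformly in $\phi$, $F$ and $P$. Multiplying $\psi_0$ by a factor $1-o(1)$ then gives an experimental test and proves (i).

\paragraph{A coupling.}
Let $q$ be the quantile function of $1-F(x)$ for $x\sim P$, with the convention $q(0)=0$, $q(1)=1$, and let $D(t)=q(t)-t$. We may write $u_i=q(\xi_i)$, where $\xi_1<\dots<\xi_n$ is an ordered uniform sample. Define $W_i$ by (\ref{V}) with $\xi_i$ in place of $u_i$, keeping the same $R$ and $Q$. Then $W$ is an ordered uniform sample, whatever $P$ is, and
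\begin{equation}
Q(V_i)-Q(W_i)=\rho\,\big(R(u_i)-R(\xi_i)\big).
\label{identity}
\end{equation}

Let $\Omega$ be the event that $\xi$, $W$, the transformed reference sample and the auxiliary sample are all regular. In the deep case we also require that $W$ satisfies (c), and that $|R(t)-t|\le\eps s(t)$ and $|Q(t)-t|\le\eps s(t)$ for all $t$. In that case $k\eps^2\ge L^{1/20}$, so Lemma 1 gives $\Pr(\Omega)\to1$. The event $\Omega$ does not depend on $q$.

We write $x\approx y$ if $|x-y|\le C(\sqrt{\lambda|x|}+\lambda)$. Up to the value of $C$ this relation is symmetric and transitive, and it implies $|x|\le2|y|+C\lambda$. On $\Omega$ the identity (\ref{identity}) gives
\begin{equation}
V_i-W_i\approx\rho D(\xi_i).
\label{key}
\end{equation}
Since $nt_0\ge L^{22}$, for $\bar t\ge t_0/4$ we have $\lambda\le2L^{-9}s(t)$, and
\begin{equation}
\sqrt{\lambda\bar t}\le Ls(t)=o(\bar t),\qquad\sqrt{\lambda Ls(t)}+\lambda\le CL^{-4}s(t).
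\label{scales}
\end{equation}

\paragraph{Rough alternatives.}
If (a) fails everywhere on $\Omega$, the power of $\psi_0$ is at least $\Pr(\Omega)$ and there is nothing to prove. We claim that otherwise the nonrandom function $D$ satisfies
\begin{align}
|D(t)|&\le C(\sqrt{\lambda\bar t}+\lambda)&&(0\le t\le1),\label{S1}\\
|D(t)-D(t')|&\le C\sqrt{\lambda|t-t'|}+CL^{-4}(s(t)+s(t'))&&(\bar t,\bar t'\ge t_0/2).\label{S2}
\end{align}
To see this, fix one outcome in $\Omega$ at which $V$ is regular. Then $V_i\approx\xi_i\approx W_i$, and the same holds for their distances from 1. So (\ref{key}) gives (\ref{S1}) at the points $\xi_i$. Inserting this into (\ref{key}) and using (\ref{scales}), we get
\begin{equation}
V_i-W_i=\rho D(\xi_i)+O(L^{-4}s(\xi_i))\qquad\mbox{if }\bar\xi_i\ge t_0/4.
\label{key2}
\end{equation}
Regularity also gives $V_i-V_j\approx\xi_i-\xi_j\approx W_i-W_j$. Hence the inequality in (\ref{S2}) holds at all sample points covered by (\ref{key2}).

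Consecutive points $t_-<t_+$ among $0,\xi_1,\dots,\xi_n,1$ are at most $3\lambda$ apart. Since $q$ is monotone,
$$
D(t_-)-3\lambda\le D(t)\le D(t_+)+3\lambda\qquad\mbox{for }t_-\le t\le t_+ .
$$
This extends both estimates to the stated ranges and proves the claim.

From now on we assume (\ref{S1}) and (\ref{S2}), which also hold under the null hypothesis $D=0$. Then (\ref{key2}) holds on all of $\Omega$, and by (\ref{scales})
\begin{equation}
D(t')=D(t)+O(L^{-4}s(t))\qquad\mbox{if }\bar t\ge t_0,\ |t'-t|\le CLs(t).
\label{local}
\end{equation}

\paragraph{Strong alternatives and the size.}
Let $H$ be the empirical CDF of $W$ and let $Z(t)=H(t)-t$. Take $\bar t\ge t_0$ and $i=\lceil nt\rceil$. On $\Omega$ both $\xi_i$ and $W_i$ are $t+O(Ls(t))$, and $W_i-t\approx i/n-H(t)$. By (\ref{scales}), (\ref{key2}) and (\ref{local}),
$$
X=\rho D-Z+\eta,\qquad|\eta|\le CL^{-4}s .
$$
For an interval at level $l$ of a block we have $|\theta_I(\eta)|\le CL^{-4}2^{l/2}$, and the intervals of the first kind obey this bound with $l=0$. Thus
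$$
\|\eta\|^2\le CNL^{-8}2^{5\ell/4}\le CL^{-13/4}.
$$

Next, $\theta_I(Z)=n^{-1/2}\sum_i\chi_I(W_i)$, where the $\chi_I$ are the orthonormal Haar functions. The $\theta_I(Z)$ are therefore centred and orthonormal. It follows that
$$
\E\|Z\|^2=\sum_Iw_I\le CL^{7/4},\qquad{\rm Var}\sum_Iw_I\theta_I(D)\theta_I(Z)\le\|D\|^2 .
$$
We write $\|Z\|^2$ as a double sum over the sample and separate the diagonal. Since $\sum_Iw_I\chi_I(t)^2\le C2^{\ell/4}/\max(\bar t,t_0)$, we get
$$
{\rm Var}\|Z\|^2\le2\sum_Iw_I^2+\frac1n\int\Big(\sum_Iw_I\chi_I^2\Big)^2\le CN+\frac{C2^{\ell/2}}{nt_0}\le CN .
$$
Expanding $\|X\|^2$ now gives, uniformly in $D$,
$$
T=\rho^2\|D\|^2+O_{\Pr}\big(\sqrt N+\|D\|\big).
$$

Under the null hypothesis $D=0$ and $V=W$, so all three checks are passed with probability $1-o(1)$. By Lemma 2 the size of $\psi_0$ is then at most $\delta+o(1)$. If $\|D\|^2\ge2\kappa$, check (b) fails with probability $1-o(1)$, because $\rho\to1$ and $\kappa\gg\sqrt N$. It remains to treat $\|D\|^2<2\kappa$.

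\paragraph{Weak alternatives.}
For an inner block put $b_B=\sup_B|D|/s$. We first show that
\begin{equation}
\sum_Bb_B^2\le C(\|D\|^2+1)\le C\kappa .
\label{sobolev}
\end{equation}
We approximate $D$ on $B$ in three steps.

First consider the endpoints of the blocks. The numbers $y_j=\sqrt{2^jn}\,D(2^{-j})$ satisfy $y_0=0$ and $\sqrt2\,y_{j+1}=y_j+\theta_{[0,2^{-j}]}(D)$. Hence $\sum_{j\le J_*}y_j^2\le C\|D\|^2$, and the same holds at the other end of $[0,1]$. This controls the linear interpolant of $D$ on each block.

Second, the piecewise linear interpolant on the $2^\ell$ equal parts of $B$ differs from the linear one by at most
$$
\sum_{l<\ell}\sqrt{\frac{|B|}{2^ln}}\ \max_{I\subset B,\ |I|=2^{-l}|B|}|\theta_I(D)|\le C\sqrt{\frac{|B|}n}\,\Big(\sum_{I\subset B}w_I\theta_I(D)^2\Big)^{1/2}.
$$
Here we used the Cauchy--Schwarz inequality and $\sum_l2^{-l/4}<\infty$.

Third, by (\ref{S2}) the function $D$ differs from this finer interpolant by at most $CL^{-1/2}s$. Squaring the three contributions and summing over the $O(N)$ inner blocks proves (\ref{sobolev}).

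Now let $d_1$ be given by Lemma 2 with the following coefficients. An inner block receives $b_B/k+L^{-3}$. In the deep case an outer block receives $4\eps$, and a block of both kinds receives the sum. All other coefficients are zero. By (\ref{sobolev}),
$$
\omega^2\le C\left(\kappa/k^2+L^{-5}+\eps^2\ln L\right)\to0 ,
$$
and in particular $d_1\le s$. Put $\tau_1(t)=\min(t+d_1(t),1)$. We claim that on $\Omega$, whenever the checks are passed,
\begin{equation}
\tau_0(V_i)\le q(\tau_1(W_i))\qquad\mbox{for all }i,
\label{dom}
\end{equation}
where in the shallow case both sides are first clipped to $[2^{-J},1-2^{-J}]$.

Suppose that $t=W_i$ lies in an inner block $B$. By (\ref{key2}) and (\ref{local}),
\begin{align*}
V_i&=t+\rho D(t)+O(L^{-4}s(t)),\\
q(\tau_1(t))&=t+d_1(t)+D(t)+O(L^{-4}s(t)).
\end{align*}
Since $(1-\rho)|D(t)|\le b_Bs(t)/k$, the choice of $d_1$ gives (\ref{dom}).

Suppose now that $\bar W_i<t_0$. By (\ref{key}) and (\ref{S1}), both $V_i$ and $q(\tau_1(W_i))$ equal $W_i+o(t_0)$. In the shallow case $2^{-J}=4t_0$, so they are clipped to the same value. In the deep case $V_i$ and $W_i$ lie in outer blocks, and we rewrite (\ref{V}) as
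$$
R(u_i)-Q(V_i)=\frac1k\Big(Q(V_i)-\frac in\Big).
$$
The bounds on $R$ and $Q$, check (c) and $k\ge L^{1/4}$ give
$$
|u_i-V_i|\le\eps s(u_i)+2\eps s(V_i).
$$
We have $|s(u)-s(v)|\le\sqrt{|u-v|/n}$ and $s\ge1/n$, so this forces $s(u_i)\le2s(V_i)$. Therefore $|u_i-V_i|\le4\eps s(V_i)$. In the same way $|\xi_i-W_i|\le4\eps s(W_i)$. It follows that
$$
\tau_0(V_i)\le u_i=q(\xi_i)\le q(\tau_1(W_i)),
$$
and (\ref{dom}) is proved.

Since $\phi$ is nonincreasing and has depth $J$, on $\Omega$ we obtain
$$
\psi_0\ge\phi\big(q(\tau_1(W_1)),\dots,q(\tau_1(W_n))\big).
$$
The map $\tau_1$ is not random, and $q(W)$ has the law of the ordered $u_i$. By Lemma 2 the right side has mean $\E\phi+o(1)$. This completes the proof of Theorem 1.

\section{The case of a single statistic}
We prove Theorem 2. Here a confidence band is enough, as in \cite{Bates}, provided that its shape is adapted to $a$. Put
$$
\eps=k^{-1/4},\qquad f(x)=x^{1/4}+x^{-1/4},\qquad w(u)=\sqrt{u/n}\,\min\{f(au),f(nu)\}.
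$$
The function $w$ is continuous and increasing, with $w(0)=0$. Doob's inequality gives $\E\sup_{u\le b}(R(u)-u)^2\le Cb/m$. So the probability that $|R(u)-u|>\eps w(u)$ for some $u$ is at most
$$
\frac C{k\eps^2}\sum_{j\ge0}\left(f(a2^{-j})^{-2}+f(n2^{-j})^{-2}\right)\le\frac C{\sqrt k}.
$$
Let $\underline u_i$ be the least $u\ge0$ with $u+\eps w(u)\ge R(u_i)$, and let $\psi_0=\phi(\underline u_1,\dots,\underline u_n)$. Outside the exceptional event,
$$
u_i-2\eps w(u_i)\le\underline u_i\le u_i .
$$
Hence $\E\psi_0\ge\E\phi-C/\sqrt k$ for every alternative.

Under the null hypothesis all the $u_i$ exceed $\sqrt\eps/n$ with probability at least $1-\sqrt\eps$. For such $u$ we have $2\eps w(u)\le4\eps^{5/8}u\le u/2$. On $[u/2,u]$ we have $|h_a'|\le2a/(e^{au/2}-1)$. With probability $1-o(1)$, passing from $u_i$ to $\underline u_i$ therefore increases $\sum_ih_a(u_i)$ by at most a nonnegative random variable with mean
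$$
4\eps n\int_0^1\frac{a\,w(u)\,\rd u}{e^{au/2}-1}\le4\eps\sqrt{\frac na}\int_0^\infty\frac{\sqrt x\,f(x)\,\rd x}{e^{x/2}-1}\le C\eps\sqrt{nv_a}.
$$
This is $O(\eps)$ standard deviations of the sum.

We may pass to a subsequence on which $a/n\to\alpha<\infty$. By \cite{M} the $j$th cumulant of $A_{a,n}$ is
$$
a\,(j-1)!\,(a/n)^{j-1}\sum_{l\ge1}\left(l^{-j}-(l+1/a)^{-j}\right),
$$
which is of order $(a/n)^{j-1}$ for fixed $j$. If $\alpha=0$, the standardized statistic is thus asymptotically normal. If $\alpha>0$, then $A_{a,n}$ converges to the limit law of \cite{M}. Its characteristic function has modulus of order $|t|^{-1/\alpha}$ at infinity, so it has no atoms. In both cases a change by $o(1)$ standard deviations changes the size by $o(1)$. Multiplying $\psi_0$ by a factor $1-o(1)$ finishes the proof.

\section{Conclusions}
For independent observations and a fixed level, an experimental CDF can asymptotically replace the theoretical one in all one-sided tests exactly when $k\gg(\ln n)^{1/4}$. The growing factor is the price of tail sensitivity. For tests of depth $J\le\ln n$ with $J\to\infty$ it becomes $J^{1/4}$, and for a single statistic (\ref{A}) with $1\le a=O(n)$ it is absent.

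The results are asymptotic, and the test of Section 4 is not tuned for practical sample sizes. We have not determined the limiting loss when $k$ is a constant multiple of $(\ln n)^{1/4}$.

\end{document}
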